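# The Capacity of Rademacher Projections for Arbitrary Codebooks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal known to lie in a set of $N$ vectors in $\mathbb R^n$ can be identified from about $\log_2N$ random sign projections, whatever the set. We determine how many projections the hardest set actually requires. For $k=o(n)$, apart from a discrete family of transition points, each of $k$ projections resolves $H_s+o(1)$ nats. Here $H_s$ is the entropy of a sum of $s$ random signs, and $s$ is an explicit function of $n$ and $k$. Subsets of a ball in the integer lattice are asymptotically hardest, and no sign matrix supports a higher rate on them than a random one. The rate is a staircase when $k$ is of order $\log n$. For larger $k$ it grows like $\frac12\log(k/\log n)$ and is also attained in noise. Applications to coin weighing, sparse coding, and wireless sensing are discussed.

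**Index Terms**

coin weighing, complexity regularization, compressive sampling, Littlewood–Offord problem, Rademacher projections

## I. Introduction

Random projections can recover a signal that has a short description, regardless of what form the description takes. Haupt and Nowak [1] established this for Rademacher (random sign) projections. They allow any countable collection $\mathcal F\subset\mathbb R^n$ of candidates, with codelengths $c(f)$ satisfying the Kraft inequality. If the signal $f^*$ and the candidates have power at most $B^2$, then from $k$ projections in noise of variance $\sigma^2$ their estimator achieves

$$E\frac{\|\widehat f-f^*\|^2}{n}\le C_1\min_{f\in\mathcal F}\left\{\frac{\|f-f^*\|^2}{n}+50(B+\sigma)^2\,\frac{c(f)\log2+4}{k}\right\}.$$

However small the noise, this bound is informative only for descriptions of $O(k)$ bits. The authors single out the limit $\sigma\to0$ as deserving further study.

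We ask how long a description can be recovered in that limit, when nothing is assumed about $\mathcal F$. For Gaussian projections there is no constraint, since one noiseless projection separates any countable set. Sums of signs, on the other hand, can coincide. A sign projection separates two given vectors with probability at least $1/2$, so the union bound guarantees one bit per projection. We show that the true figure is usually much larger, and for $k=o(n)$ we find it up to an additive $o(1)$.

The "needle in a haystack" example of [1] suggests the answer. Projections of a single needle take two values, so each carries one bit. But there are only $n$ needles, and this example stops being an obstruction once $k>\log_2n$. A harder codebook must then use two needles, whose projections carry $1.5$ bits, then three needles, and so on. A large integer codebook must contain long vectors, and long vectors have informative projections. Our main theorem says that no configuration of real vectors is harder than this argument predicts.

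The closest earlier results are of two kinds. For arbitrary codes, compression-based sensing [2], [3] gives guarantees which, for sign matrices, require a number of projections proportional to the codelength, as in [1]. For particular signal sets, better rates are classical. Coin weighing identifies an element of $\{0,1\}^n$ with $(2+o(1))n/\log_2n$ queries [4], [5]. First-order thresholds for random designs are known for pooled data [6], [7] and quantitative group testing [8], [9], and real vectors that are sparse in the standard basis are treated in [10], [11]. These results all rely on the coordinate structure of the signals. We know of no earlier result that gives an unbounded rate for all codebooks or identifies the hardest ones.

Our converse is a counting argument in the tradition of [4], and the main contribution is the matching direct part. Its tools include Erdős's antichain bound [12], Halász's Fourier method [13], a variant of the least common denominator of Rudelson and Vershynin [14], random nets [15], and random partitions of metric spaces [16], [17].

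Section II states the results. Sections III and IV prove the direct part, and Section V proves the converse. Section VI gives applications and Section VII concludes. The lemmas are proved in the Appendix.

## II. Main Results

Let $A$ be a $k\times n$ matrix of independent uniform signs, with $k<n$. We observe $A$ and

$$y=Af^*/\sqrt n+w,\qquad w\sim N(0,\sigma^2I_k).$$

The signal $f^*$ belongs to a known finite *codebook* $\mathcal F\subset\mathbb R^n$. Write $N=|\mathcal F|$ and $\Delta=\min_{f\ne f'}\|f-f'\|/\sqrt n$. A decoder may be randomized and may depend on $\mathcal F$ and $\sigma$. Logarithms are natural unless a base is shown.

Let $H_j$ be the entropy of the Binomial$(j,1/2)$ distribution. It increases with $j$, and $H_j=\frac12\log(\pi ej/2)+o(1)$. Let $h(x)$ be the largest entropy of an integer-valued random variable with second moment at most $x$. Define

$$F(x)=n\,h(x/n),\qquad s=\min\{j\in\{1,2,\dots\}:F(j)\ge kH_j\}.\tag{1}$$

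Roughly, $F(j)$ is the logarithm of the number of integer vectors of squared norm at most $j$. Thus $s$ marks the point at which such vectors outnumber their typical observations.

We let $k\to\infty$ in one of three regimes:

- **(R1)** $(\log n)/k\to\nu\in(0,\infty]$, where $\nu\notin\{H_j/j:j\ge1\}$;
- **(R2)** $\log n=o(k)$ and $k=o(n)$;
- **(R3)** $k/n$ converges to a limit in $(0,1)$.

**Theorem 1** *Assume (R1) or (R2), fix $\epsilon>0$, and let $\sigma=0$. For every sequence of codebooks with*

$$\log N\le k(H_s-\epsilon)$$

*there are decoders with $\max_{f^*\in\mathcal F}P(\widehat f\ne f^*)\to0$. In (R2) the same holds whenever $\sigma^2=o(\Delta^2/s)$.*

The next result shows that the rate $H_s$ cannot be increased, even by designing the signs for the codebook.

**Theorem 2** *Assume (R1) or (R2) and fix $\epsilon>0$. There are codebooks $\mathcal F\subset\mathbb Z^n$ with*

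$$\log N\le k(H_s+\epsilon)$$

*such that, for $f^*$ uniform on $\mathcal F$ and any $\sigma\ge0$, every decoder has error probability tending to one. If $A$ is replaced by any deterministic sign matrix, the error probability stays bounded away from zero.*

We therefore call $H_s$ the capacity. It can be evaluated from the asymptotics of $h$ in Appendix A. In (R1), $s$ is the least $j$ with $j\nu>H_j$. As $(\log_2n)/k$ decreases through $1,\ 0.75,\ 0.604,\dots$, the capacity climbs through $1,\ 1.5,\ 1.81,\ 2.03,\dots$ bits. In (R2), $H_s\sim\frac12\log(k/\log n)$. For example, if $n=k^a$ with $a>1$, then $s\sim k/(2a-2)$ and

$$H_s=\frac12\log\frac{\pi e\,k}{4(a-1)}+o(1).$$

When $k$ is proportional to $n$ we obtain the capacity up to an additive constant.

**Theorem 3** *In (R3),*

$$H_s=\frac{n}{2(n-k)}\log n+O(1).$$

*Theorems 1 and 2, including the statement about noise, hold in this regime when $\epsilon$ is a sufficiently large constant depending on the limit of $k/n$.*

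Theorem 1 applies to the countable collections of [1], because at most $2^c$ candidates have codelength at most $c$. The noiseless form of complexity regularization selects the candidate of least codelength that fits the data. In (R2) this rule comes within half a nat of capacity.

**Corollary 1** *Assume (R2) and $\sigma=0$. Let $\mathcal F$ be countable, with $\sum_f2^{-c(f)}\le1$. If $f^*\in\mathcal F$ and $c(f^*)\log2\le k(H_s-\frac12-\epsilon)$, the minimum-codelength rule returns $f^*$ with probability tending to one.*

In general that rule does not attain capacity. Suppose $(\log_2n)/k$ tends to a limit in $(\frac12,1)$. Take $f^*=0$ together with $2^{(1+\eta)k}$ vectors $e_i-e_j$, $i<j$, for small $\eta$, and give $f^*$ one more bit than the others. The events $Ae_i=Ae_j$ are pairwise independent with probability $2^{-k}$, so one of them occurs with probability tending to one. The rule thus fails just above one bit per projection, while the capacity is at least $1.5$ bits. Our decoders instead rank candidates by their position within the codebook.

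## III. Recovery Below Capacity

This section proves Theorem 1 in (R2), Corollary 1, and the direct part of Theorem 3.

Throughout, $k$ is large, and "w.h.p." means with probability tending to one. Constants $C$ may depend on fixed parameters but not on $k$. We write $x_S$ for $x$ with its coordinates outside $S$ set to zero, and $\xi$ for a uniform sign vector. For unit $x$ we have $E(\xi^Tx)^2=1$, $E(\xi^Tx)^4\le3$, and $Ee^{\theta\xi^Tx}\le e^{\theta^2/2}$.

Put $\ell=\log s$ and $m=\lceil\ell^{10}\rceil$. By Lemma 4 in the Appendix, in (R2) and (R3),

$$s\to\infty,\qquad m\log(ns)=o(k),\qquad e^{H_s}\le3\sqrt s.$$

### A. The Decoder

Call $f$ *consistent* if $\|y-Af/\sqrt n\|_1\le k\sigma$. The true signal is consistent w.h.p. Let $\kappa=2\sigma/\Delta=o(s^{-1/2})$, and call a unit vector $u$ *null* if $\|Au\|_1\le\kappa k$. If $f^*$ and another codeword $f$ are both consistent, then

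$$u=(f^*-f)/\|f^*-f\|\tag{2}$$

is null.

Given a set $\mathcal L\subset\mathcal F$ of *landmarks*, let $\mathcal V_q$ be the union of all subspaces spanned by at most $q$ landmarks and at most $qm$ standard basis vectors. Put $r_q(f)=\operatorname{dist}(f,\mathcal V_q)$. The decoder returns a consistent codeword minimizing $r_Q$, where $Q$ and $\mathcal L$ come from the following lemma.

**Lemma 1** *For each $\gamma\in(0,1)$ there is an integer $Q$ such that every codebook with $N\le e^{kH_s}$ has a set of at most $e^{2k}$ landmarks with the following property. For each $f^*\in\mathcal F$ there is a vector $g$, either zero or of unit norm, such that*

*(a) $\|g_S\|\le\gamma$ whenever $|S|\le m$;*

*(b) among codewords $f\ne f^*$ with $r_Q(f)\le r_Q(f^*)$, with at most $e^{-k}N$ exceptions, the direction (2) satisfies*

$$\operatorname{dist}(u,\ \mathbb Rf^*+\mathcal V_Q)\le u^Tg+2\gamma.$$

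So a competing direction is either close to a small family of subspaces or correlated with one fixed vector. Each possibility will make it less likely to be null.

### B. Periodic and Aperiodic Directions

For a unit vector $u$ define

$$S=\{i:|u_i|>\ell^{-5}\},\qquad v=u-u_S,\qquad b=\|v\|,\qquad d(t)=\operatorname{dist}(tv,\mathbb Z^n).$$

Then $|S|\le m$, and $d(t)=b|t|$ for $|t|\le t_1:=\ell^5/2$. For a constant $K$ and $T\ge t_1$, call $u$ *$T$-aperiodic* if $b\ge\ell^{-2}$ and

$$d(t)\ge K+\log(T/t)\qquad\text{for all }t\in[t_1,T].\tag{3}$$

**Lemma 2** *Given $\eta\in(0,1/10]$ and $R\ge1$, there are constants $K$ and $C$ such that for every $T$-aperiodic $u$, and all $\|p\|\le2R$, $a\in\mathbb R$ and $\lambda>0$,*

$$E\exp\left(\xi^Tp-\frac{|\xi^Tv-a|}{\lambda}\right)\le e^{\|p\|^2/2}\left(e^\eta\frac{\sqrt{2/\pi}}{bT}+\frac{C\lambda}{b}\right).$$

*The same bound holds with $\xi^Tu$ in place of $\xi^Tv$.*

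Fix a positive sequence $\tau$ with $\kappa=o(\tau)$ and $\tau=o(s^{-1/2})$. A null vector satisfies

$$\prod_{j=1}^ke^{-|(Au)_j|/\tau}\ge e^{-o(k)}.\tag{4}$$

Suppose $u$ is $T$-aperiodic with $T=O(\sqrt s)$, and let $x$ be any fixed unit vector. Markov's inequality, (4), and Lemma 2 with $p=\pm x$ give, for $L\ge0$,

$$P\big(u\text{ null},\ \|Ax\|_1\ge Lk\big)\le\left(\frac{3e^{-L}}{bT}\right)^k.\tag{5}$$

Here we used $2e^{1/2+\eta}\sqrt{2/\pi}<3$. Directions that violate (3) are handled by the next lemma, which uses the same $\eta$ and $K$.

**Lemma 3** *Let $\mathcal D$ be a set of at most $e^{kH_s}$ unit vectors, each with $b\ge\ell^{-2}$.*

*(a) Assume (R2). Let $\mathcal V$ be a union of $e^{O(k)}$ subspaces of dimension $O(m)$. Suppose that, uniformly over $u\in\mathcal D$,*

$$t_1\le T_0(u)=O(\sqrt s),\qquad T_0(u)\operatorname{dist}(v,\mathcal V)\le e^{-\eta}\sqrt s.$$

*Then w.h.p. every null $u\in\mathcal D$ is $T_0(u)$-aperiodic.*

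*(b) In (R3) the same conclusion holds with $T_0=c_1\sqrt s$, for a constant $c_1>0$.*

### C. Error Analysis

Assume (R2) and $\epsilon\le1$, and set $\eta=\epsilon/10$. We will take $R$ large in terms of $\eta$, and then $\gamma$ small in terms of both.

Fix $f^*$, and let $\mathcal D$ consist of the directions (2) with $r_Q(f)\le r_Q(f^*)$. This set does not depend on $A$. We must show that w.h.p. none of its members is null. Since $|\mathcal D|\le e^{k(H_s-10\eta)}$, a probability bound of $e^{k(9\eta-H_s)}$ per direction suffices.

*Step 1: nearly sparse directions.* W.h.p.,

$$\|Ax\|_1\ge k\|x\|/2\quad\text{for every }m\text{-sparse }x.\tag{6}$$

Indeed, for unit $x$, Hölder's inequality gives $E|\xi^Tx|\ge1/\sqrt3$. Hence $\|Ax\|_1\ge0.55k$ outside an event of probability $e^{-\Omega(k)}$. Apply this to a $1/(20\sqrt m)$-net of the unit sphere on each support, a total of $e^{o(k)}$ points, and use $\|Az\|_1\le k\|z\|_1$.

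We work on the event (6). A null $u$ with $b\le1/20$ then satisfies $\|Av\|_1\ge k(1-b)/2-\kappa k\ge k/3$. Thus $b>0$, and $\hat v=v/b$ obeys

$$\|A\hat v\|_1\ge k/(3b).\tag{7}$$

Since $Ee^{|\xi^T\hat v|}\le4$, the probability of (7) is at most $(4e^{-1/(3b)})^k$. This is below $e^{-kH_s}$ when $b<\ell^{-2}$, so those directions can be discarded.

*Step 2: periodic directions.* Put

$$\mathcal V=\mathbb Rf^*+\mathcal V_{Q+1},\qquad\beta=\max\{\operatorname{dist}(v,\mathcal V),1/40\},\qquad T_0=e^{-\eta}\sqrt s/\beta.$$

By Lemma 3(a), we need only consider $T_0$-aperiodic directions. For those with $b\le1/20$, (5) and (7) give the bound $\big(3e^{-1/(3b)}/(bT_0)\big)^k\le e^{-kH_s}$.

*Step 3: exceptional directions and those close to $\mathcal V$.* From now on $b>1/20$, so $\beta\le b$. Since $\sqrt{2/(\pi s)}=e^{1/2-H_s+o(1)}$, Lemma 2 gives

$$E\exp\left(\xi^Tp-\frac{|\xi^Tv-a|}{2\tau}\right)\le\rho\,e^{\|p\|^2/2},\qquad\rho=e^{3\eta+1/2-H_s}\,\frac\beta b.\tag{8}$$

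Take $p=0$, condition on $\xi_S$, and use (4). This yields

$$P(u\text{ null})\le(e^\eta\rho)^k.\tag{9}$$

The sum of (9) over the at most $e^{-k}N$ exceptions in Lemma 1 tends to zero. The bound also suffices when $\beta=1/40$, because then $\beta/b<1/2<e^{-1/2}$.

*Step 4: the last half nat.* For each remaining direction, Lemma 1 and the sparsity of $u_S$ give

$$\tfrac1{40}<\beta=\operatorname{dist}(v,\mathcal V)\le\operatorname{dist}(u,\mathbb Rf^*+\mathcal V_Q)\le v^Tg+3\gamma.$$

For small $\gamma$ it follows that $g$ is a unit vector and that

$$\alpha:=\hat v^Tg\ge e^{-\eta}\beta/b.\tag{10}$$

We now use the fact that the single vector $Ag$ has its typical size. Define

$$G(x)=\frac1{\sqrt{2\pi}}\int_{-R}^Re^{\theta x-\theta^2/2}\,d\theta,\qquad\psi(x)=\max_{|\mu|\le R}(\mu x-\mu^2/2).$$

We have $\frac12\le G(x)\le e^{x^2/2}$, and $G(x)\to e^{x^2/2}$ locally uniformly as $R\to\infty$. Using $E(\xi^Tg)^4\le3$, choose $R$, depending only on $\eta$, so that

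$$E\log G(\xi^Tg)\ge\tfrac12-\eta\qquad\text{and}\qquad\int_{\mathbb R} e^{-\psi(x)}dx\le e^\eta\sqrt{2\pi}.$$

By Chebyshev's inequality, w.h.p.

$$\prod_{j=1}^kG((Ag)_j)\ge e^{k(1/2-2\eta)}.\tag{11}$$

This event does not depend on $u$.

Now fix $u$, condition on $\xi_S$, and put $a=-\xi^Tu_S/b$. Then $\xi^Tu=b(\xi^T\hat v-a)$. For $|\mu|\le R$, since $R/b\le1/(2\tau)$,

$$-|\xi^Tu|/\tau\le\mu(\xi^T\hat v-a)-|\xi^Tu|/(2\tau).$$

For $|\theta|\le R$, apply (8) with $p=\theta(g-g_S)+\mu\hat v$. This vector vanishes on $S$, and $\|p\|^2\le\theta^2+2\alpha\theta\mu+\mu^2$. Optimizing over $\mu$ gives

$$E\left[e^{\theta\xi^Tg-|\xi^Tu|/\tau}\,\middle|\,\xi_S\right]\le\rho\,e^{R|\xi^Tg_S|}\,e^{\theta^2/2-\psi(a-\alpha\theta)}.$$

Since $\|g_S\|\le\gamma$, we have $Ee^{R|\xi^Tg_S|}\le e^\eta$ for small $\gamma$. Integrate over $\theta$, average over $\xi_S$, and use (10):

$$E\left[G(\xi^Tg)\,e^{-|\xi^Tu|/\tau}\right]\le e^{2\eta}\rho/\alpha\le e^{6\eta+1/2-H_s}.$$

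By (4) and Markov's inequality, the probability that $u$ is null and (11) holds is at most $e^{k(9\eta-H_s)}$. All estimates are uniform in $f^*$, so Theorem 1 holds in (R2).

For Corollary 1, let $\mathcal D$ contain the directions of all $f\neq f^*$ with $c(f)\le c(f^*)$. There are at most $e^{k(H_s-1/2-\epsilon)}$ of them. Run Steps 1–3 with $\mathcal V=\{0\}$. The bound (9) then covers every remaining direction.

In (R3), let $\mathcal D$ contain all directions (2), and apply Step 1 and Lemma 3(b). Use (5) with (7) when $b\le1/20$, and with $L=0$ otherwise. Both cases give the bound $(C/\sqrt s)^k$. Hence $f^*$ is w.h.p. the only consistent codeword once $\epsilon$ is a large enough constant.

## IV. The Needle-in-a-Haystack Regime

This section proves Theorem 1 in (R1). Now $s$ is eventually constant, and $i\nu<H_i$ for $1\le i<s$.

Erdős [12] showed that a union of $q$ antichains of subsets of an $i$-element set has size at most the sum of the $q$ largest binomial coefficients. If $x$ has $i$ nonzero entries, which we may take to be positive, each level set of $\xi^Tx$ is an antichain. The binomial law therefore majorizes the law of $\xi^Tx$ (compare [18]). Consequently,

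$$P(\xi^Tx=0)\le i^{-1/2},\qquad\text{and }\xi^Tx\text{ has entropy at least }H_i.\tag{12}$$

Fix an integer $L\ge e^{2H_s}$. By (12) and the union bound, w.h.p. no codeword at Hamming distance greater than $L$ from $f^*$ is consistent.

The decoder uses the random partition of [16], analyzed as in [17]. Independently of $A$, order $\mathcal F$ uniformly at random, and draw $r$ uniformly from $\{L,3L,\dots,(2k^2-1)L\}$. Let $\bar f$ be the first codeword within Hamming distance $r$ of $f$. The decoder returns a consistent $f$ minimizing $\|f-\bar f\|_0$.

Let $\mathcal B(r)$ be the Hamming ball in $\mathcal F$ around $f^*$. If the first element of $\mathcal B(r+L)$ lies in $\mathcal B(r-L)$, then all $f\in\mathcal B(L)$ have the same center $\bar f$. The probability of this event is the average of $|\mathcal B(r-L)|/|\mathcal B(r+L)|$. The product of these ratios telescopes, so by the AM–GM inequality the average is at least $N^{-1/k^2}\to1$. Condition on such a partition.

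Let $U$ be the support of $f^*-\bar f^*$, so that $|U|\le2k^2L$. Consider a codeword $f\ne f^*$ in $\mathcal B(L)$ with $\|f-\bar f\|_0\le|U|$. Put $x=f^*-f$, and split its support into $I\subset U$ and $J\subset U^c$. The support of $f-\bar f$ contains $(U\setminus I)\cup J$. Therefore

$$|J|\le|I|,\qquad1\le|I|\le L.\tag{13}$$

There are only $k^{O(1)}$ sets $I\subset U$ of size at most $L$. By Hoeffding's inequality, w.h.p. the rows of $A$ restricted to each such $I$ have an empirical distribution within $o(1)$ of uniform. Condition on columns in $U$ with this property. By (12), the entries of $Ax_I$ have empirical entropy at least $H_{|I|}-o(1)$, uniformly in $x$.

The entries of $Ax_J$ are still i.i.d. An i.i.d. sequence equals a prescribed sequence of empirical entropy $H$ with probability at most $e^{-kH}$. Hence

$$P(Ax=0)\le e^{-k(H_{|I|}-o(1))}.$$

For $|I|\ge s$, sum this bound over the codebook. For $|I|=i<s$, observe that the event $Ax=0$ depends on $x$ only through $I$, $J$, and the set of sign patterns on $I\cup J$ that are orthogonal to $x$. By (13) there are at most $k^{O(1)}n^i$ such events. Their total probability is at most $e^{-k(H_i-i\nu-o(1))}\to0$. This completes the proof of Theorem 1.

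## V. The Hardest Codebooks

This section proves Theorem 2 and the converse part of Theorem 3. A decoder can simulate noise, so we take $\sigma=0$. Fix a small $\eta>0$.

In each regime we construct a codebook and a set $\mathcal Y$ of $o(N)$ possible values of $Af^*$. For any matrix and decoder, the probability that $Af^*\in\mathcal Y$ and decoding is correct is at most $|\mathcal Y|/N$. Thus

$$P(\widehat f\ne f^*)\ge P(Af^*\in\mathcal Y)-o(1).\tag{14}$$

In (R1), since $s\nu>H_s$, we can choose $\lceil e^{k(H_s+2\eta)}\rceil$ distinct supports of size $s$. Let $\mathcal F$ consist of all sign patterns on these supports. For every sign matrix, each entry of $Af^*$ has the law $P_s$ of a sum of $s$ signs. Let $\mathcal Y$ consist of the sequences $z$ with $-\sum_j\log P_s(z_j)\le k(H_s+\eta)$, so that $|\mathcal Y|\le e^{k(H_s+\eta)}$. Markov's inequality bounds $P(Af^*\in\mathcal Y)$ away from zero for every sign matrix. For random $A$, this probability tends to one by the law of large numbers.

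In (R2) put $x=(1+\eta)s$, and in (R3) put $x=Ms$ for a large constant $M$. Let $H=\frac12\log(\pi ex/2)$. In both cases

$$F(x)\ge k(H+1).$$

In (R2) this holds because Lemma 4(a) gives $(F(x)-F(s))/k\to\infty$. In (R3), where $s\ge n$, it holds because $F(x)-F(s)\ge\frac n2\log M-Cn$.

By Lemma 4(c), there are $\lceil e^{k(H+3\eta)}\rceil$ integer vectors of norm at most $(1+\eta)\sqrt x$. Label the coordinates by distinct elements of $\mathbb F_2^{\lceil\log_2n\rceil}$. Let $\mathcal F$ be the closure of the chosen set under coordinatewise multiplication by the characters of this group. This multiplies its size by at most $2n=e^{o(k)}$, and it ensures that $Ef_i^*f_j^*=0$ for $i\ne j$. We have $\log N\le k(H_s+4\eta)$ in (R2), and $\log N\le k(H_s+C)$ in (R3).

All entries of $Af^*$ have the same parity. Let $\mathcal Y$ be the set of integer vectors with this property and with norm at most $(1+\eta)^2\sqrt{kx}$. Lemma 4(b), applied in dimension $k$, gives

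$$|\mathcal Y|\le2\exp\big(k\,h((1+\eta)^4x/4)\big)\le e^{k(H+2\eta+o(1))}=o(N).$$

For random $A$, Chebyshev's inequality gives $P(Af^*\in\mathcal Y)\to1$. For any fixed sign matrix, $E\|Af^*\|^2=kE\|f^*\|^2$, so Markov's inequality gives $P(Af^*\in\mathcal Y)\ge1-(1+\eta)^{-2}$. Both claims now follow from (14).

## VI. Applications

Consider first coin weighing with an arbitrary list of hypotheses, so that $\mathcal F$ is any set of $2^n$ points in $\mathbb R^n$. For $k\sim2n/\log_2n$, definition (1) gives $s\sim x_*n$, where $h(x_*)=\log2$. Theorems 1 and 2 place the threshold for the hardest list at

$$k=\frac{2n}{\log_2n+\log_2(\pi ex_*/2)+o(1)}.$$

Numerically, $x_*\approx0.227$ and $\log_2(\pi ex_*/2)\approx-0.047$. The classical figure $(2+o(1))n/\log_2n$ for the cube therefore suffices for every set of the same size.

Next, let $\mathcal F$ consist of the $M$-term expansions in an arbitrary basis, with $M=n^\theta$, $0<\theta<1$, and coefficients in a fixed finite alphabet. Then $\log N\le(1+o(1))M\log(n/M)$. By Theorem 1, a total of $(2+o(1))M\log(n/M)/\log M$ noiseless projections suffices. This is the known threshold for binary vectors in the standard basis [8], [9], so to first order no basis is harder than that one. With polynomially many quantization levels, as in [1], $O(M)$ projections suffice in any basis. The bound of [1] becomes informative only at order $M\log n$.

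Finally, in the sensor ensembles proposed in [1], sign projections are formed over the air, and extra transmit power reduces $\sigma$. For codebook signals in (R2), our results show that the benefit saturates. Once $\Delta^2/\sigma^2$ is large compared with $s$, each channel use delivers $H_s-o(1)$ nats for every codebook. No further increase in power raises this guarantee.

## VII. Conclusions and Future Work

For $k=o(n)$, the rate that Rademacher projections guarantee for all codebooks is a binomial entropy, and it is set by sets of short integer vectors. Generic real coordinates, or a change of basis, cannot make a codebook of the same size asymptotically harder than these.

Several questions remain open. For $k$ proportional to $n$ we have the capacity only up to a constant. We have not treated the transition points of the staircase, or noise in (R1). We expect the half-nat loss in Corollary 1 to be exact, but have not proved it. Our decoders search the whole codebook, and we make no claim about efficient recovery at these rates.

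## Appendix

### A. Integer Points in Balls

The estimates here use the standard theta-function method; see [19]. Let $\vartheta(\lambda)=\sum_{z\in\mathbb Z}e^{-\lambda z^2}$. The maximum-entropy law is the discrete Gaussian $e^{-\lambda z^2}/\vartheta(\lambda)$ with second moment $x$. Thus $h$ is concave, $h'(x)=\lambda$, and

$$F(x)=\min_{\lambda>0}\{\lambda x+n\log\vartheta(\lambda)\}.\tag{15}$$

As $x\to0$ we have $x\sim2e^{-\lambda}$, so $h(x)\sim xh'(x)\sim x\log(1/x)$. As $x\to\infty$, comparison of sums with integrals gives $xh'(x)\to\frac12$ and $h(x)=\frac12\log(2\pi ex)+o(1)$. The same two limits show that the fourth moment is $O(x+x^2)$.

**Lemma 4**

*(a) For an absolute constant $c_0>0$, $xF'(x)\ge c_0\min\{n,F(x)\}$. Also, $F(x)=\frac n2\log(1+x/n)+O(n)$.*

*(b) Every ball of radius $\sqrt x$ in $\mathbb R^n$ contains at most $e^{F(x)}$ integer points.*

*(c) For fixed $\eta>0$ and large $x$ and $n$, the centered ball of radius $(1+\eta)\sqrt x$ contains at least $\frac12e^{F(x)}$ integer points.*

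*(d) In (R1), $s$ is eventually the least $j$ with $j\nu>H_j$. In (R2), $\log s\sim\log(k/\log n)$. In (R3), $\log s=\frac n{n-k}\log n+O(1)$.*

*Proof:* Part (a) follows from the two limits above and continuity. It also shows that $s$ exists when $k<n$.

For (b), Poisson summation gives $\sum_ze^{-\lambda(z-a)^2}\le\vartheta(\lambda)$ for every real $a$. The count is therefore at most $e^{\lambda x}\vartheta(\lambda)^n$, and (15) applies.

For (c), let $Z$ have i.i.d. discrete Gaussian coordinates with $E\|Z\|^2=(1+\eta)x$. The variance of $\|Z\|^2$ is $O(x+x^2/n)=o(x^2)$. So $x\le\|Z\|^2\le(1+\eta)^2x$ with probability at least $\frac12$. By (15), each point in this shell has probability at most $e^{-F(x)}$.

For (d), the claim in (R1) follows from $F(j)\sim j\log n$ for fixed $j$. In the other regimes let $\zeta=k/\log n\to\infty$. Concavity gives $F(s)\le sF(1)$, so $s\ge c\zeta$ for a constant $c>0$.

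In (R2), fix $a\in(1,2)$ and put $x=\lceil\zeta^a\rceil$. If $x\le\sqrt n$, comparison with a Bernoulli variable gives

$$F(x)\ge\tfrac x2\log n\ge k\log(1+x)\ge kH_x.$$

If $x>\sqrt n$, then $x=k^{a-o(1)}$. Since $nh(x/n)$ increases with $n$, for any fixed $W$ we have

$$F(x)\ge Wk\,h\big(x/(Wk)\big)\sim\tfrac W2(a-1)k\log k.$$

This exceeds $kH_x$ when $W$ is large. In both cases $s\le x$, and we let $a\downarrow1$.

In (R3), part (a) and the minimality of $s$ give $n\log(1+s/n)=k\log s+O(n)$. Since $s\to\infty$, this forces $s/n\to\infty$, and the formula follows. ∎

### B. Proof of Lemma 1

Choose $Q$ with $(1-\gamma^2)^{Q-1}\le\gamma^2$. Consider two kinds of subsets of $\mathcal F$. The first are its intersections with open Euclidean balls centered at codewords. The second are the sets

$$\{f\in\mathcal F:|f^T\Pi f^*|>\gamma\|\Pi f\|\,\|\Pi f^*\|\}.\tag{16}$$

Here $f^*\in\mathcal F$, and $\Pi$ projects onto the orthogonal complement of a span of at most $Q$ codewords and at most $Qm$ standard basis vectors.

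There are $e^{O(k\ell)}$ subsets in all. A random sample of $\lfloor e^{2k}\rfloor$ codewords misses a given subset of size greater than $e^{-k}N$ with probability at most $\exp(-e^k/2)$. We can therefore choose $\mathcal L$ to meet every listed subset of that size.

Fix $f^*$ and write $r_q=r_q(f^*)$. For $f$ as in (b), let $D=\operatorname{dist}(u,\mathbb Rf^*+\mathcal V_Q)$. Then

$$D\le1,\qquad D\le\frac{r_Q(f)}{\|f^*-f\|}\le\frac{r_Q}{\|f^*-f\|}.\tag{17}$$

Suppose first that $r_Q\le\gamma r_1$, and take $g=0$. The open ball of radius $r_1$ about $f^*$ contains no landmark, so it contains at most $e^{-k}N$ codewords. For the others, (17) gives $D\le\gamma$.

Otherwise some $1\le q<Q$ satisfies $r_{q+1}^2\ge(1-\gamma^2)r_q^2>0$. Let $V$ be a subspace in the definition of $\mathcal V_q$ that is nearest to $f^*$. Let $\Pi$ project onto $V^\perp$, and set $g=\Pi f^*/r_q$. When $\Pi x\ne0$,

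$$\operatorname{dist}(f^*,V+\mathbb Rx)^2=r_q^2\left(1-\frac{(g^Tx)^2}{\|\Pi x\|^2}\right).$$

If $x$ is a landmark or is $m$-sparse, then $V+\mathbb Rx\subset\mathcal V_{q+1}$, and so $|g^Tx|\le\gamma\|\Pi x\|$. Taking $x=g_S$ proves (a).

The same inequality shows that the set (16) misses $\mathcal L$, so it has at most $e^{-k}N$ elements. Every other $f$ satisfies

$$g^T(f^*-f)\ge r_q-\gamma\|\Pi f\|\ge(1-\gamma)r_q-\gamma\|f^*-f\|.$$

Since $r_q\ge r_Q$, (17) gives $(1-\gamma)D\le u^Tg+\gamma$. Together with $D\le1$, this proves (b). ∎

### C. Proof of Lemma 2

Tilt the law of $\xi$ by $e^{\xi^Tp}$. The normalizing constant is at most $e^{\|p\|^2/2}$. Under the tilted law, with expectation $\widetilde E$, the coordinates are independent with means $\tanh p_i$. Hence $\varphi(t)=\widetilde Ee^{i\pi t\xi^Tv}$ satisfies

$$|\varphi(t)|^2=\prod_i\left(1-\frac{\sin^2(\pi tv_i)}{\cosh^2p_i}\right).\tag{18}$$

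In particular, $|\varphi(t)|\le e^{-c\,d(t)^2}$ with $c=2/\cosh^2R$.

We first bound the measure of $E_x=\{|t|\le T:d(t)\le x\}$. Suppose $t,t'\in E_x$ and $|t-t'|<Te^{-2x}$. Then $d(t-t')\le2x$, so (3) forces $|t-t'|<t_1$, and therefore $|t-t'|\le2x/b$. Covering $[-T,T]$ by at most $3e^{2x}$ half-open intervals of length $Te^{-2x}$ gives $|E_x|\le6xe^{2x}/b$.

Since $d(t)\ge K$ for $K/b\le|t|\le T$, for integer $K$ we obtain

$$\int_{K/b\le|t|\le T}|\varphi|\le\frac6b\sum_{x\ge K}(x+1)e^{2x+2-cx^2}.$$

The sum tends to zero as $K\to\infty$.

For $|t|\le K/b$ we have $\max_i|tv_i|\le K\ell^{-3}\to0$. Moreover,

$$\sum_i\frac{v_i^2}{\cosh^2p_i}\ge\sum_iv_i^2(1-p_i^2)\ge b^2-4R^2\ell^{-10}=(1-o(1))b^2.$$

On this range, (18) gives $|\varphi(t)|\le\exp(-(1-o(1))\pi^2b^2t^2/2)$. For a suitable $K$, the two ranges together yield

$$\int_{-T}^T|\varphi|\le e^{\eta/2}\sqrt{2/\pi}\,/\,b.$$

The Fejér kernel

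$$\frac1T\int_{-T}^T\left(1-\frac{|t|}T\right)e^{i\pi tx}dt=\left(\frac{\sin(\pi Tx/2)}{\pi Tx/2}\right)^2$$

is nonnegative, and it is at least $e^{-\eta/2}$ for $|x|\le c_\eta/T$, where $c_\eta>0$. So $\xi^Tv$ lies in any given interval of length $2c_\eta/T$ with tilted probability at most $P_0=e^\eta\sqrt{2/\pi}/(bT)$. Tile the line with such intervals, one of them centered at $a$. Then

$$\widetilde Ee^{-|\xi^Tv-a|/\lambda}\le P_0\sum_{j\in\mathbb Z}e^{-|j|c_\eta/(T\lambda)}\le P_0(1+2T\lambda/c_\eta),$$

which is the stated bound. The version for $u$ follows because $\xi^Tu_S$ is independent of $\xi^Tv$ under the tilted law. ∎

### D. Proof of Lemma 3

We treat both parts together. In (b), take $\mathcal V=\{0\}$ and $T_0=e^{-j_0}\sqrt s$ for a large integer $j_0$. The conditions on $T_0$ in (a) then hold, and the constants $C$ below do not depend on $j_0$.

*Levels.* Suppose $u\in\mathcal D$ is not $T_0$-aperiodic. It is $t_1$-aperiodic, since $bt_1\ge\ell^3/2>K$. By continuity there is a largest $T<T_0$ for which it is $T$-aperiodic, and equality holds in (3) at some $t\in[t_1,T]$. Fix such a $t$. The *level* of $u$ is the least integer $j\ge0$ with

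$$bt\ge e^{-j-1}\sqrt s.\tag{19}$$

If $j\ge1$, then $bt<e^{-j}\sqrt s$. At every level that occurs, it follows that

$$e^{-j}\sqrt s\ge\ell^3/2,\qquad j\le\ell,\qquad d(t)\le C+j,\tag{20}$$

and, because $0\in\mathcal V$,

$$\operatorname{dist}(tv,\mathcal V)\le e^{-\max(\eta,j)}\sqrt s.$$

In (b), only levels $j\ge j_0$ occur. It suffices to show that each level contains a null vector with probability at most $2e^{-k}$.

*Grouping.* Fix a level $j$. The part of $\mathcal V$ within distance $C\sqrt s$ of the origin can be covered by $e^{O(k)}$ unit balls. So an integer point $z$ nearest to $tv$ lies in one of $e^{O(k)}$ fixed balls of squared radius

$$x_j=\left(e^{-\max(\eta,j)}\sqrt s+C+j\right)^2=(1+o(1))\,s\,e^{-2\max(\eta,j)}.$$

The last equality is uniform in $j$ by (20). By Lemma 4(b), $z$ takes at most $e^{Ck+F(x_j)}$ values. The vectors $tu_S$ are $m$-sparse with norm at most $C\sqrt s$, so they can be covered by $e^{o(k)}$ unit balls.

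Group the vectors of level $j$ according to $z$ and a unit ball containing $tu_S$. There are at most $e^{Ck+F(x_j)}$ groups. Choose a representative $u'$ in each, with parameters $t',b',T'$. For $u$ in the same group, the vector $x=t'u'-tu$ has norm at most $C(1+j)$. None of these choices depends on $A$.

*Passing to representatives.* By (5) and (19),

$$P\big(u\text{ null},\ \|Ax\|_1>(j+5)k\|x\|\big)\le\left(\frac{3e^{-4}}{\sqrt s}\right)^k.$$

Summed over the at most $(3\sqrt s)^k$ vectors $u$, this is at most $e^{-k}$. Outside these events, a null $u$ of level $j$ forces

$$\|t'Au'\|_1\le t\kappa k+(j+5)k\|x\|\le\Lambda k,\qquad\Lambda=C(1+j)^2.$$

For a fixed representative, apply Markov's inequality and Lemma 2 with $p=0$ and $\lambda=\Lambda/t'$. Since $t'\le T'$, the last event has probability at most

$$\left(\frac{C\Lambda}{b't'}\right)^k\le\left(\frac{C(1+j)^2e^j}{\sqrt s}\right)^k.$$

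The union over representatives therefore has probability at most $e^{\Gamma_j}$, where

$$\Gamma_j=F(x_j)+k\left[C+j+2\log(1+j)-\ell/2\right].$$

*The exponent.* It remains to show that $\Gamma_j\le-k$. Fix a large constant $W$. If $F(x_j)\le Wk$, then (20) gives

$$\Gamma_j\le k\left[W+C+2\log(1+\ell)-\log(\ell^3/2)\right]\le-k.$$

Suppose instead that $F(x_j)>Wk$. By the minimality of $s$,

$$F(s-1)<kH_{s-1}\le k(\ell/2+1).$$

In (R2) we have $n\ge Wk$ and $x_j\le(s-1)e^{-\max(\eta,j)}$. Integrating the first inequality of Lemma 4(a) from $x_j$ to $s-1$ gives $F(x_j)\le F(s-1)-c_0Wk\max(\eta,j)$. Hence

$$\Gamma_j\le k\left[C+3j-c_0W\max(\eta,j)\right]\le-k$$

when $W$ is large.

In (R3), a large $W$ ensures that $x_j\ge n$. The second estimate of Lemma 4(a) then gives $F(x_j)\le F(s-1)-nj+Cn$. Hence

$$\Gamma_j\le Ck+2k\log(1+j)-(n-k)j\le-k$$

for all $j\ge j_0$, provided $j_0$ is large. ∎

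## References

[1] J. Haupt and R. Nowak, "Signal reconstruction from noisy random projections," *IEEE Trans. Inform. Theory*, vol. 52, no. 9, pp. 4036–4048, 2006.

[2] S. Jalali and A. Maleki, "From compression to compressed sensing," arXiv:1212.4210.

[3] S. Beygi, S. Jalali, A. Maleki, and U. Mitra, "An efficient algorithm for compression-based compressed sensing," arXiv:1704.01992.

[4] P. Erdős and A. Rényi, "On two problems of information theory," *Publ. Math. Inst. Hungar. Acad. Sci.*, vol. 8, 1963.

[5] B. Lindström, "On a combinatory detection problem I," *Publ. Math. Inst. Hungar. Acad. Sci.*, vol. 9, 1964.

[6] A. El Alaoui, A. Ramdas, F. Krzakala, L. Zdeborová, and M. I. Jordan, "Decoding from pooled data: Sharp information-theoretic bounds," *SIAM J. Math. Data Sci.*, vol. 1, no. 1, pp. 161–188, 2019.

[7] J. Scarlett and V. Cevher, "Phase transitions in the pooled data problem," in *Proc. NIPS*, 2017, arXiv:1710.06766.

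[8] O. Gebhard, M. Hahn-Klimroth, D. Kaaser, and P. Loick, "Quantitative group testing in the sublinear regime," arXiv:1905.01458.

[9] U. Feige and A. Lellouche, "Quantitative group testing and the rank of random matrices," arXiv:2006.09074.

[10] N. H. Bshouty and H. Mazzawi, "On parity check (0,1)-matrix over $\mathbb Z_p$," in *Proc. SODA*, 2011.

[11] A. Ferber, A. Sah, M. Sawhney, and Y. Zhu, "Sparse recovery properties of discrete random matrices," arXiv:2203.06115.

[12] P. Erdős, "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.*, vol. 51, pp. 898–902, 1945.

[13] G. Halász, "Estimates for the concentration function of combinatorial number theory and probability," *Period. Math. Hungar.*, vol. 8, 1977.

[14] M. Rudelson and R. Vershynin, "The Littlewood–Offord problem and invertibility of random matrices," *Adv. Math.*, vol. 218, 2008.

[15] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete Comput. Geom.*, vol. 2, 1987.

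[16] G. Calinescu, H. Karloff, and Y. Rabani, "Approximation algorithms for the 0-extension problem," in *Proc. SODA*, 2001.

[17] M. Mendel and A. Naor, "Ramsey partitions and proximity data structures," *J. Eur. Math. Soc.*, vol. 9, 2007.

[18] M. Madiman, L. Wang, and J. O. Woo, "Majorization and Rényi entropy inequalities via Sperner theory," *Discrete Math.*, vol. 342, 2019.

[19] J. E. Mazo and A. M. Odlyzko, "Lattice points in high-dimensional spheres," *Monatsh. Math.*, vol. 110, 1990.
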